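# Estimation of a high-dimensional covariance matrix via two shrinkage Cholesky factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Chanohara, Nakagawa and Wakaki expanded the Kullback-Leibler risk of the ridge estimator of the Cholesky factor for fixed dimension $p$, and found an optimal penalizing parameter that depends on the unknown covariance matrix $\Sigma$. We treat normal samples of large size $n$, with $p$ at most polynomial in $n$. We assume a bounded risk condition, which holds for every $\Sigma$ if $p/n$ stays below a constant less than one, and for larger $p$ if the multiple correlations stay away from one. We approximate the risk, for penalties of bounded approximate risk, with error $O(p\log n/n)$. Our main result is that an average of two data-driven ridge fits comes within $O(p\log n/n)$ of the smallest loss attainable by any penalties and residual variances, even those chosen with knowledge of $\Sigma$. No estimator improves this rate by more than the logarithm. When $p/n$ is a suitable small constant, every method using one penalty per regression has worst-case excess risk at least of order $p/\sqrt n$.

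**keywords:** covariance estimation, high dimension, modified Cholesky decomposition, ridge regression, generalized cross-validation, oracle inequality.

## 1 Introduction

This paper concerns the choice of penalties when a $p\times p$ covariance matrix $\Sigma$ is estimated through its Cholesky factor. The modified Cholesky decomposition (Pourahmadi, 1999) reduces the problem to $p-1$ regressions, which must be regularized when $p$ is comparable to the sample size $n$. Huang *et al.* (2006) penalized the likelihood, and Verzelen (2010) proved Kullback-Leibler oracle inequalities for selecting the zeros of the factor.

Chanohara, Nakagawa and Wakaki (hereafter CNW) used ridge regression. Their Theorems 3.2 and 3.3 expand the Kullback-Leibler risk for fixed $p$ and give the penalty $\lambda_*$ that minimizes the expansion. This penalty depends on $\Sigma$, and its cross-validated version was examined by simulation only. They left the high-dimensional choice of the penalty open.

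Much is known about a single high-dimensional ridge regression. Deterministic approximations of its prediction error are due to Dobriban and Wager (2018), Hastie *et al.* (2022) and Cheng and Montanari (2024). Generalized cross-validation (GCV) is uniformly consistent (Patil *et al.*, 2021). Misiakiewicz and Saeed (2024) bound the relative excess error of the GCV choice, at best by $n^{-1/2}$ up to logarithms. Stark and Dörnemann (2026) give quantitative guarantees under fourth moments. GCV has also been extended to combinations of ridge fits (Bellec *et al.*, 2023; Dang *et al.*, 2026).

Bellec and Yang (2019) obtained the faster rate $1/n$ by aggregation, for fixed design, known variance and in-sample error. Their theorem does not apply here. The Kullback-Leibler loss involves an unknown variance and the out-of-sample error, which differs from the in-sample error at leading order when $p\asymp n$.

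We assume normal data, large $n$, $p\le n^M$, and the bounded risk condition (3.2), and prove three results.

- Theorem 3.1 gives the risk of the CNW estimator up to $O(p\log n/n)$ for penalties satisfying (3.2).
- Theorem 3.2, the main result, shows that an explicit estimator using two penalties per regression is within $O(p\log n/n)$ of the smallest realized loss over all penalties and variances. This holds both in expectation and with high probability.
- Theorem 3.3 gives the lower bound $p/n$ for all estimators. When $p/n$ is a suitable small constant, it gives the lower bound $p/\sqrt n$ for all estimators with one penalty per regression.

In the latter regime our excess risk is $O(\log n)$, whereas that of any cross-validated choice of penalties is at least of order $\sqrt n$ in the worst case.

Section 2 reviews the decomposition and the loss. Section 3 presents the estimator and the theorems, Section 4 allows an unknown mean, and Section 5 discusses limitations. The lemmas are proved in the Appendix.

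## 2 The modified Cholesky decomposition

### 2.1 The decomposition of the loss

Let the rows of $Y=(y_{(1)},\dots,y_{(p)})$ be $n$ independent $N_p(0,\Sigma)$ vectors, with $\Sigma$ positive-definite. Write $Y_j=(y_{(1)},\dots,y_{(j)})$, and let $\Sigma_j$ be the leading $j\times j$ block of $\Sigma$. Regressing the $j$th variable on its predecessors gives a coefficient vector $\phi_j$ and a residual variance $\sigma_j^2$. These are the Cholesky factors, and they parametrize the positive-definite matrices.

Let $\hat\Sigma$ have coefficients $\hat\phi_j$ and variances $s_j$. Put $\psi(u)=u-1-\log u\ge0$, $V_1=1$ and
$$V_j=1+(\hat\phi_j-\phi_j)'\Sigma_{j-1}(\hat\phi_j-\phi_j)/\sigma_j^2 .$$
By Lemma 3.3 of CNW, the Kullback-Leibler loss is
$$KL(\Sigma,\hat\Sigma)=\operatorname{tr}(\Sigma\hat\Sigma^{-1})-\log|\Sigma\hat\Sigma^{-1}|-p=\sum_{j=1}^p\big\{\log V_j+\psi(V_j\sigma_j^2/s_j)\big\}.\tag{2.1}$$

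### 2.2 Ridge estimators and the oracle

Let $\hat\Sigma(\boldsymbol\lambda,\boldsymbol s)$ have variances $s_j>0$ and coefficients
$$\hat\phi_j(\lambda_j)=(Y_{j-1}'Y_{j-1}+\lambda_jI)^{-1}Y_{j-1}'y_{(j)},\qquad \lambda_j\in[0,\infty].$$
Values at $0$ and $\infty$ are always defined by continuity. The CNW estimator $\hat\Sigma_{\rm PLSE}(\boldsymbol\lambda)$ takes $s_j=\|y_{(j)}-Y_{j-1}\hat\phi_j(\lambda_j)\|^2/n$, with $s_1=\|y_{(1)}\|^2/n$. Our benchmark is
$$KL_*=\min_{\boldsymbol\lambda,\boldsymbol s}KL(\Sigma,\hat\Sigma(\boldsymbol\lambda,\boldsymbol s))=\sum_{j=2}^p\min_{\lambda\in[0,\infty]}\log V_j(\lambda).$$
The minimum is taken after seeing both $Y$ and $\Sigma$. Hence $KL_*$ is at most the loss of $\hat\Sigma_{\rm PLSE}$ with $\lambda_*$ or with any cross-validated penalty. It is also at most the loss of the $L_2$ estimator of Huang *et al.* (2006), and of every matrix $aY'Y+bI$ with $a,b>0$.

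## 3 The two-penalty estimator

Fix $j\ge2$, write $X=Y_{j-1}$ and $y=y_{(j)}$, and define
$$G_\lambda=(XX'+\lambda I_n)^{-1},\qquad m_\lambda=\frac{\operatorname{tr}G_\lambda}{n},\qquad W_\lambda=\frac{G_\lambda}{m_\lambda},\qquad r_\lambda=W_\lambda y .$$
Then $\|r_\lambda\|^2/n$ is the GCV criterion. Here $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ will be the Frobenius norm. The set $\mathcal L=\{\lambda\in[0,\infty]:\|W_\lambda\|\le n^{1/4}\}$ is a closed interval containing $\infty$. Taking the smallest minimizer in case of ties, let
$$\hat\lambda=\operatorname*{argmin}_{\lambda\in\mathcal L}\|r_\lambda\|^2,\qquad \hat\mu=\operatorname*{argmin}_{\mu\in\mathcal L}\Big\{\|r_\mu\|^2-\tfrac14\|r_\mu-r_{\hat\lambda}\|^2\Big\}.\tag{3.1}$$
The proposed estimator $\tilde\Sigma$ has $\tilde s_1=\|y_{(1)}\|^2/n$ and
$$\tilde\phi_j=\frac{\hat\phi_j(\hat\lambda)+\hat\phi_j(\hat\mu)}2,\qquad \tilde s_j=\frac1n\Big\|\frac{r_{\hat\lambda}+r_{\hat\mu}}2\Big\|^2 .$$
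It is positive-definite almost surely and requires two one-dimensional searches per regression. The second search is modelled on the star algorithm of Audibert (2007), the greedy $Q$-aggregation of Dai *et al.* (2012) and the midpoint estimator of Kanade *et al.* (2022). Those methods combine fixed candidates, whereas ours are fitted on the sample that is also used to combine them.

### 3.1 High-dimensional properties

For $\kappa>0$ put $h_j=\Sigma_{j-1}(\Sigma_{j-1}+\kappa I)^{-1}$ and
$$\alpha_j(\kappa)=1-\frac{\operatorname{tr}h_j}n,\qquad R_j(\kappa)=\frac{1+\phi_j'\Sigma_{j-1}(I-h_j)^2\phi_j/\sigma_j^2}{1-\operatorname{tr}h_j^2/n}.$$
The quantity $R_j(\kappa)$ is the known deterministic approximation of $V_j(\lambda)$ at $\lambda=n\kappa\alpha_j(\kappa)$ (Hastie *et al.*, 2022; Cheng and Montanari, 2024). Fix $M\ge2$. We call $\kappa$ *admissible* for $j$ if
$$\alpha_j(\kappa)\ge1/M\quad\text{and}\quad R_j(\kappa)\le M.\tag{3.2}$$
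Let $\mathcal C(M)$ be the set of $\Sigma$ for which every $j\ge2$ has an admissible $\kappa$. Letting $\kappa\to0$ and $\kappa\to\infty$ gives two examples.

- If $p\le(1-1/M)n$, then $\mathcal C(M)$ contains every positive-definite matrix.
- For any $p$, it contains every $\Sigma=(\sigma_{ij})$ with $\max_j\sigma_{jj}/\sigma_j^2<M$. This includes all matrices with condition number below $M$.

The estimator $\tilde\Sigma$ does not use $M$. In the lemmas we assume $p\le n^M$ and $\Sigma\in\mathcal C(M)$.

A statement holds *with high probability* (w.h.p.) if, for each $q\ge1$, it fails with probability at most $n^{-q}$ for large $n$. The constants in $O(\cdot)$ and $\lesssim$, and the threshold for $n$, depend only on $M$, $q$ and quantities declared fixed. Union bounds over $n^{O(1)}$ such statements are therefore allowed.

A random variable is *tame* if each of its absolute moments is at most $n^{O(1)}$ for large $n$. Sums and products of tame variables are tame, and a tame variable is at most $n^{O(1)}$ w.h.p. By the Cauchy-Schwarz inequality, an event of probability $n^{-q}$ contributes $O(1/n)$ to its mean if $q$ is large.

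We now represent one regression by a standard normal matrix. Put $d=j-1$. After rotating the covariates and rescaling $y$, we may assume that $\sigma_j=1$ and that $\Sigma_d$ is diagonal with nonincreasing entries. Let $Z=(X\Sigma_d^{-1/2},\varepsilon)$, where $\varepsilon=y-X\phi_j$. Its entries are independent $N(0,1)$. With
$$A=\operatorname{diag}(\Sigma_d,0),\qquad b=(\phi_j'\Sigma_d^{1/2},1)',$$
we have $XX'=ZAZ'$ and $y=Zb$. Define
$$C_\lambda=AZ'G_\lambda,\quad B_\lambda=A-C_\lambda ZA,\quad P_\lambda=m_\lambda B_\lambda,\quad v_\lambda=b-C_\lambda y,\quad x_\lambda=\lambda m_\lambda .$$
We omit the subscript when no confusion can arise. Direct calculation gives
$$V_j(\lambda)=\|v\|^2\ge1,\qquad Zv=xr,\qquad \operatorname{tr}(CZ)=n(1-x),\qquad 0\preceq B\preceq A .$$
Finally, put
$$\Gamma(\lambda,\mu)=r_\lambda'r_\mu-n\,v_\lambda'v_\mu,$$
$$\Theta_\lambda=\max\big\{\|W\|,\ \sqrt n\|C\|,\ n\|P\|,\ \sqrt n\|P\|_F,\ \|v\|,\ \|r\|/\sqrt n\big\}.$$

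**Lemma 3.1.**

(a) *For fixed $\tau\ge1$, w.h.p. the first four entries in $\Theta_\lambda$ are $O(1)$ simultaneously for all $\lambda\in(0,\infty)$ with $\operatorname{tr}W_\lambda^2\le\tau n$.*

(b) *The suprema over $\mathcal L$ of $\|C_\lambda\|$ and $1/\|r_\lambda\|$ are tame.*

(c) *Let $\kappa$ be admissible. There is a random $\lambda^\circ\ge n\kappa$ such that $\|W_\lambda\|\le1/x_\lambda\le4M$ for $\lambda\ge\lambda^\circ$. The suprema over $[n\kappa/M,\lambda^\circ]$ of $\Theta_\lambda$, $1/x_\lambda$ and $1/(n\kappa m_\lambda)$ are tame, and are $O(1)$ w.h.p. The supremum of $1/\|r_\lambda\|$ over this interval is tame.*

For a vector field $U$ on $\mathbb R^N$ write $\delta(U)=z'U(z)-\operatorname{div}U(z)$. The next lemma follows from the classical Gaussian change of variables (Ramer, 1974).

**Lemma 3.2.** *Let $z\sim N_N(0,I)$, and let $U$ be continuously differentiable and $L$-Lipschitz on an open set $\Omega$. Put $T=\|U\|^2+\|\nabla U\|_F^2$. For $|t|\le1/(2L)$,*
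$$E\big[1_\Omega\exp\{t\,\delta(U)-t^2T\}\big]\le1 .$$
*Hence, for $0<t\le1/(2L)$ and outside an event of probability $2e^{-\xi}$, we have $|\delta(U)|\le tT+\xi/t$ on $\Omega$.*

We apply this to fields built from $r$ and $v$. The idea of relating residuals to out-of-sample error through such Stein identities is taken from Bellec (2023).

**Lemma 3.3.** *Fix $L$, let $\lambda,\mu\in(0,\infty)$ be nonrandom, and let $Q$ be a nonrandom diagonal matrix with $\|Q\|\le1$. W.h.p., on $\Omega=\{\Theta_\lambda<L,\ \Theta_\mu<L\}$,*
$$\operatorname{tr}(QC_\lambda Z)=n\operatorname{tr}(QP_\lambda)+O(\log n),\tag{3.3}$$
$$|\Gamma(\lambda,\mu)|\lesssim\sqrt{n\log n},\tag{3.4}$$
$$|\Gamma(\lambda,\lambda)-\Gamma(\lambda,\mu)|\le\tfrac1{16}\|r_\lambda-r_\mu\|^2+O(\log n).\tag{3.5}$$
*Statements (3.3) and (3.4) remain true when $b$ is replaced by any nonrandom vector.*

Inequality (3.4) is the usual $n^{-1/2}$ accuracy of GCV. Inequality (3.5) is the source of the faster rate: it bounds differences of GCV errors by a small multiple of an observable squared distance.

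**Lemma 3.4.** *Let $\kappa$ be admissible and $\lambda=n\kappa\alpha_j(\kappa)$, and let $s_j$ be the variance estimate of $\hat\Sigma_{\rm PLSE}$. Then*
$$E\log V_j(\lambda)=\log R_j(\kappa)+O\Big(\frac{\log n}n\Big),\qquad E\,\psi\Big(\frac{V_j(\lambda)\sigma_j^2}{s_j}\Big)=\psi\big(\alpha_j(\kappa)^{-2}\big)+O\Big(\frac{\log n}n\Big).$$

**Theorem 3.1.** *Let $p\le n^M$ and $n\ge n_0(M)$. For each $j\ge2$, let $\kappa_j$ satisfy (3.2) and put $\lambda_j=n\kappa_j\alpha_j(\kappa_j)$. Then*
$$E\,KL(\Sigma,\hat\Sigma_{\rm PLSE}(\boldsymbol\lambda))=\sum_{j=2}^p\Big\{\log R_j(\kappa_j)+\psi\big(\alpha_j(\kappa_j)^{-2}\big)\Big\}+O\Big(\frac{p\log n}n\Big),\tag{3.6}$$
*with a constant depending only on $M$.*

*Proof.* The first term of (2.1) is distributed as $\psi(n/\chi_n^2)$, which has mean $O(1/n)$. Apply Lemma 3.4 to the other terms. □

Among these penalties, the optimal one is thus found, up to the stated error, by minimizing each summand. If $j$, $\Sigma$ and $\lambda_j$ are fixed and $n\to\infty$, the part of the summand that depends on $\lambda_j$ is
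$$n^{-2}\big(\lambda_j^2\,\phi_j'\Sigma_{j-1}^{-1}\phi_j/\sigma_j^2-2\lambda_j\operatorname{tr}\Sigma_{j-1}^{-1}\big)+O(n^{-3}).$$
This is the quadratic function minimized by CNW.

### 3.2 Selection of the penalizing parameters

#### 3.2.1 The oracle inequality

Call $\lambda\in[0,\infty]$ *$\tau$-regular* if $\operatorname{tr}W_\lambda^2\le\tau n$, $\|r_\lambda\|^2\le\tau n$ and $\|v_\lambda\|^2\le\tau$.

**Lemma 3.5.** *For fixed $\tau$, w.h.p. (3.4) and (3.5) hold simultaneously for all $\tau$-regular $\lambda$ and $\mu$.*

**Lemma 3.6.** *Let $\lambda_0$ minimize $\|v_\lambda\|$ over $[0,\infty]$. W.h.p. $\hat\lambda$, $\hat\mu$ and $\lambda_0$ are $\tau$-regular with $\tau=O(1)$. Moreover, the $j$th term of (2.1) for $\tilde\Sigma$ is tame.*

**Theorem 3.2.** *For $M\ge2$ and $q\ge1$ there are constants $c$ and $n_0$ with the following property. If $n\ge n_0$, $p\le n^M$ and $\Sigma\in\mathcal C(M)$, then with probability at least $1-n^{-q}$,*
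$$KL(\Sigma,\tilde\Sigma)\le KL_*+c\,\frac{p\log n}n .$$
*Moreover,*
$$E\,KL(\Sigma,\tilde\Sigma)\le E\,KL_*+c\,\frac{p\log n}n .$$

*Proof.* The term $j=1$ is $O(\log n/n)$ w.h.p. and in mean. Fix $j\ge2$ and work on the events of Lemmas 3.5 and 3.6. Use the subscripts $0,1,2$ for $\lambda_0,\hat\lambda,\hat\mu$. Put
$$\bar r=\frac{r_1+r_2}2,\qquad \bar v=\frac{v_1+v_2}2,\qquad D_{ik}=\|r_i-r_k\|^2 .$$
For $\tilde\Sigma$ we have $V_j=\|\bar v\|^2$ and $\tilde s_j=\|\bar r\|^2/n$.

By Lemma 3.1(a), $\lambda_0\in\mathcal L$. The definitions (3.1) give
$$\|\bar r\|^2+\frac{D_{12}}8=\frac{\|r_1\|^2+\|r_2\|^2}2-\frac{D_{12}}8\le\frac{\|r_1\|^2+\|r_0\|^2}2-\frac{D_{10}}8\le\|r_0\|^2-\frac{D_{10}}8 .\tag{3.7}$$
Let $\bar\Gamma=\|\bar r\|^2-n\|\bar v\|^2=(\Gamma_{11}+2\Gamma_{12}+\Gamma_{22})/4$. By (3.5) and the symmetry of $\Gamma$,
$$|\bar\Gamma-\Gamma_{11}|\le D_{12}/16+O(\log n),\qquad |\Gamma_{11}-\Gamma_{00}|\le D_{10}/8+O(\log n).$$
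Together with (3.7), this yields
$$n\|\bar v\|^2-n\|v_0\|^2=\|\bar r\|^2-\|r_0\|^2-(\bar\Gamma-\Gamma_{00})\le O(\log n).$$
Since $\|v_0\|\ge1$, we obtain $\log\|\bar v\|^2\le\log\|v_0\|^2+O(\log n/n)$.

By (3.4) and $\|\bar v\|\ge1$, we also have $\|\bar v\|^2/\tilde s_j=1+O(\sqrt{\log n/n})$. The $\psi$ term of (2.1) is therefore $O(\log n/n)$.

A union bound over $j$ proves the first claim. For the second, note that the $j$th term of $KL_*$ is nonnegative and that the $j$th term for $\tilde\Sigma$ is tame. Taking $q$ large, the exceptional event contributes $O(1/n)$ for each $j$. □

Combining Theorem 3.2 with Lemma 3.4, for all admissible $\kappa_j$,
$$E\,KL(\Sigma,\tilde\Sigma)\le\sum_{j=2}^p\log R_j(\kappa_j)+O(p\log n/n).$$
So $\tilde\Sigma$ also removes the $\psi$ terms of (3.6). Their sum is of order $p$ whenever a positive fraction of the $\alpha_j$ stay away from one.

#### 3.2.2 Lower bounds

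For an estimator $\hat\Sigma$ define
$$\operatorname{Reg}(\hat\Sigma)=\sup_{\Sigma\in\mathcal C(M)}E\big[KL(\Sigma,\hat\Sigma)-KL_*\big].$$

**Theorem 3.3.** *There are absolute constants $c,\gamma>0$ and $n_0$ such that the following hold for $M\ge2$ and $n\ge n_0$.*

(a) *For every $p$ and every positive-definite estimator, $\operatorname{Reg}(\hat\Sigma)\ge cp/n$.*

(b) *If $p=3\lfloor\gamma n\rfloor$, then $\operatorname{Reg}(\hat\Sigma(\hat{\boldsymbol\lambda},\hat{\boldsymbol s}))\ge cp/\sqrt n$ for all statistics $\hat{\boldsymbol\lambda}$ and $\hat{\boldsymbol s}$.*

The proof is in Appendix A.7. That selection can be slower than averaging is well known in aggregation theory; see Bellec (2018). Part (b) shows that this happens for the ridge Cholesky estimators, in a positive fraction of the regressions at once.

## 4 The estimator for unknown mean

Suppose the rows of $Y$ have an unknown common mean. Let $H$ be an $n\times(n-1)$ matrix whose columns are orthonormal and orthogonal to $(1,\dots,1)'$. The rows of $H'Y$ are independent $N_p(0,\Sigma)$. Theorems 3.1 and 3.2 therefore hold for the estimators and the oracle computed from $H'Y$, with $n-1$ in place of $n$.

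## 5 Discussion

For normal data with $p\le n^M$, the minimax excess risk over the ridge oracle on $\mathcal C(M)$ lies between constant multiples of $p/n$ and $p\log n/n$. Two penalties per regression attain the upper bound, and in general one does not.

We do not know whether the logarithm can be removed. Our constants are not explicit. For fixed $p$, the remainder in (3.6) is too large to imply the second-order expansion of CNW, so the results are intended for growing dimension.

## Appendix

### A.1 Proof of Lemma 3.1

Let $a_1\ge a_2\ge\cdots$ be the eigenvalues of $\Sigma_d$, continued by zeros, and put $t_l=\sum_{i>l}a_i$. Let $k_1\ge\dots\ge k_n$ be the eigenvalues of $XX'$. Those of $W$ are $w_i=1/\{m(k_i+\lambda)\}$, and they sum to $n$. By the Cauchy-Schwarz inequality,
$$\#\{i:w_i\ge1/2\}\ge n^2/(4\operatorname{tr}W^2).\tag{A.1}$$
Let $S_i$ be the squared norm of the projection of $y$ on the eigenvectors belonging to the $i$ smallest eigenvalues of $XX'$. Given $X$, it is a noncentral $\chi_i^2$ variable, so $1/S_{\lfloor\sqrt n\rfloor}$ is tame.

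*A deterministic inequality.* We split the spectrum as in Bartlett *et al.* (2020). For $l\le n$, let $Z_1$ consist of the first $\min(l,d)$ columns of $Z$, and let $s$ be its smallest singular value. Let $X_2$ consist of the columns of $X$ after the $l$th. For $\beta\in\mathbb R^d$,
$$\beta'\Sigma_d\beta\le s^{-2}(\|X\beta\|+\|X_2\|\|\beta\|)^2+a_{l+1}\|\beta\|^2 .$$
Since $k_l\ge s^2a_l$, it follows that
$$\Sigma_d\preceq\Lambda_l(X'X+k_lI),\qquad \Lambda_l:=2s^{-2}\Big(1+\frac{\|X_2\|^2}{k_l}\Big)\le2s^{-2}(1+s^{-2}\|Z\|^2).$$
The ratio is read as $0$ if $d\le l$.

Now $C'C=GX\Sigma_dX'G$, and the nonzero block of $B$ is $\lambda\Sigma_d^{1/2}(X'X+\lambda I)^{-1}\Sigma_d^{1/2}$. Hence
$$\|C\|^2\le\Lambda_l(1+k_l\|G\|),\qquad \|B\|\le\Lambda_l(\lambda+k_l).\tag{A.2}$$
Also $s^{-2}\le\operatorname{tr}(Z_1'Z_1)^{-1}$, which is a sum of at most $n$ inverse chi-square variables with at least $n-l+1$ degrees of freedom. Since $\|Z\|$ is tame, $\Lambda_{n-\lfloor\sqrt n\rfloor}$ is tame, and $\Lambda_n\le n^{O(1)}$ w.h.p.

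*Eigenvalue bounds.* We use two standard facts about an $N\times N'$ standard normal matrix $\tilde Z$. Its singular values lie within $\sqrt{\min(N,N')}+u$ of $\sqrt{\max(N,N')}$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001). For nonrandom $D\succeq0$, Bernstein's inequality on a $1/4$-net of the sphere gives, with probability at least $1-2e^{-N}$,
$$(\tfrac12\operatorname{tr}D-c_0N\|D\|)I\preceq\tilde ZD\tilde Z'\preceq(2\operatorname{tr}D+c_0N\|D\|)I,\tag{A.3}$$
where $c_0$ is absolute.

Fix $\theta\in(0,1/2)$, and put $\nu=\lceil\theta n\rceil$ and $l=n-\nu$. W.h.p.,
$$na_{l+1}+t_l\lesssim k_l,\qquad \Lambda_l\lesssim1/n,\qquad t_{n+\nu}\lesssim k_n,\tag{A.4}$$
$$k_{l+1}\le(4+c_0)\nu a_{l+1}+2t_{n+\nu}.\tag{A.5}$$
Indeed $s^2\gtrsim n$, so $k_l\gtrsim na_l$. By (A.3), $k_l\ge t_l/2-c_0na_{l+1}$ and $\|X_2\|^2\le2t_l+c_0na_{l+1}$. This proves the first two bounds.

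If $d>n+\nu$, the first $n+\nu$ columns give $k_n\gtrsim na_{n+\nu}$, and the others give $k_n\ge t_{n+\nu}/2-c_0na_{n+\nu}$. This proves the third bound, which is trivial for smaller $d$.

For (A.5), restrict $XX'$ to a $\nu$-dimensional subspace orthogonal to the columns of $Z_1$. The minimax principle and (A.3) give $k_{l+1}\le2t_l+c_0\nu a_{l+1}$. Finally, $t_l\le2\nu a_{l+1}+t_{n+\nu}$.

*Part (a).* First take $\theta=1/(8\tau)$, with corresponding index $l_1$. By (A.1), $k_{l_1}+\lambda\le2/m$. So (A.4) gives $na_{l_1+1}+t_{l_1}\lesssim1/m$.

Now take a smaller $\theta$, with index $l\ge l_1$. Since $\nu w_{l+1}^2\le\tau n$, (A.5) yields
$$\sqrt{\theta/\tau}\,/m\le k_{l+1}+\lambda\le\lambda+c_1\theta/m+2t_{n+\nu},$$
where $c_1$ does not depend on the smaller $\theta$. Choose $\theta$ so that $c_1\theta\le\frac12\sqrt{\theta/\tau}$. Then (A.4) gives $1/m\lesssim\lambda+k_n$, that is, $\|W\|\lesssim1$.

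By (A.2) with $l=l_1$, we get $\|C\|^2\lesssim1/n$ and $\|P\|\lesssim1/n$. Since $B\preceq A$, we have $\operatorname{tr}P\le l_1\|P\|+mt_{l_1}\lesssim1$. Therefore $\|P\|_F^2\le\|P\|\operatorname{tr}P\lesssim1/n$.

*Part (b).* On $\mathcal L$ we have $\operatorname{tr}W^2\le n^{5/4}$. By (A.1), $w_l\ge1/2$ for $l=n-\lfloor\sqrt n\rfloor$. Hence $\|C\|^2\le\Lambda_l(1+2n^{1/4})$ and $\|r\|^2\ge S_{\lfloor\sqrt n\rfloor}/4$.

*Part (c).* Put $h=A(A+\kappa I)^{-1}$ and $\bar b=(I-h)b$. By (3.2), $\operatorname{tr}h\le(1-1/M)n$ and $\|\bar b\|^2\le M$. So at most $(1-1/(2M))n$ of the $a_i$ exceed $2M\kappa$, and the others sum to at most $(2M+1)n\kappa$. Let $X_3$ consist of the columns of $X$ belonging to the latter, and define
$$\lambda^\circ=n\kappa+\|X_3\|^2,\qquad \omega=\lambda^\circ/(n\kappa).$$
Then $\omega\le1+2M\|Z\|^2/n$ is tame, and $\omega\lesssim1$ w.h.p. by (A.3).

At least $n/(2M)$ of the $k_i$ are at most $\lambda^\circ$. This gives $x_\lambda\ge1/(4M)$ for $\lambda\ge\lambda^\circ$. For $\lambda\in[n\kappa/M,\lambda^\circ]$ it gives
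$$\frac1{n\kappa m}\le4M\omega,\qquad \|W\|\le\frac1x\le4M^2\omega,\qquad \|r\|^2\ge\frac{S_{\lfloor\sqrt n\rfloor}}{(2M\omega)^2}.$$
So part (a) applies w.h.p. on this interval. Also, (A.2) bounds both $\|C\|^2$ and $\|P\|$ by the tame variable $\Lambda_{n-\lfloor\sqrt n\rfloor}(1+M\omega)$. From $b=\bar b+A\bar b/\kappa$ we obtain
$$v=\bar b-CZ\bar b+\frac{P\bar b}{m\kappa},\qquad r=WZ\bar b+\frac{C'\bar b}{m\kappa}.$$
Since $\|Z\bar b\|$ is tame and is $O(\sqrt n)$ w.h.p., the remaining claims follow. □

### A.2 Proof of Lemma 3.2

The map $z\mapsto z-tU(z)$ is injective on $\Omega$. With $J=\nabla U$ we have $\|tJ\|\le1/2$, and $|\operatorname{tr}J^k|\le\|J\|_F^2\|J\|^{k-2}$ for $k\ge2$. Hence
$$\log\det(I-tJ)=-\sum_{k\ge1}\frac{t^k\operatorname{tr}J^k}k\ge-t\operatorname{div}U-t^2\|J\|_F^2 .$$
Let $\varphi$ be the standard normal density. Changing variables gives
$$1\ge\int_\Omega\varphi(z-tU)\det(I-tJ)\,dz\ge E\big[1_\Omega e^{t\delta(U)-t^2T}\big].$$
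The last claim is Markov's inequality, applied with $t$ and $-t$. □

### A.3 Proof of Lemma 3.3

*Derivatives.* A dot denotes the derivative with respect to $Z$ in a direction $H$. From $\dot G=-GHC-C'H'G$ we get, with $\rho=\dot m/m=-2\operatorname{tr}(WHC)/n$,
$$\begin{aligned}\dot W&=-WHC-C'H'W-\rho W,&\dot C&=PH'W-CHC,\\ \dot P&=-PH'C'-CHP+\rho P,&\dot v&=-PH'r-CHv,\\ \dot r&=WHv-C'H'r-\rho r .\end{aligned}\tag{A.6}$$
Note that $\Theta\ge1$, $\|W\|_F\le\sqrt n\,\Theta$, $\|C\|_F\le\Theta$ and $|\rho|\le2\Theta^2\|H\|_F/n$.

By (A.6), along a line of unit speed $\Theta$ changes at rate $O(\Theta^3/\sqrt n)$. So $\Theta_\lambda,\Theta_\mu\le2L$ within distance $c\sqrt n$ of $\Omega$, for some $c=c(L)>0$.

We use the fields $C_\lambda'Q$ and $r_\lambda w'$, and differences of fields of the second type. Here $w=Qv_\mu+f$, with $f$ nonrandom and $\|f\|\lesssim1$. Each field has Frobenius norm $O(\sqrt n)$ on $\Omega$. By (A.6), its derivative has operator norm $O(1)$ within distance $c\sqrt n$ of $\Omega$. It is therefore $O(1)$-Lipschitz on $\Omega$: use the derivative bound for points closer than $c\sqrt n$, and the norm bound otherwise. Thus Lemma 3.2 applies, and we always take $\xi$ to be a large multiple of $\log n$.

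*Proof of (3.3).* By (A.6) and $\operatorname{tr}W=n$,
$$\delta(C'Q)=\operatorname{tr}(QCZ)-n\operatorname{tr}(QP)+\operatorname{tr}(QCC').$$
The last term is $O(1)$, and $T\lesssim\|C\|_F^2+\|P\|_F^2\|W\|_F^2+\|C\|_F^4\lesssim1$. Lemma 3.2 with constant $t$ proves (3.3). For $Q=I$ it reads
$$x+\operatorname{tr}P=1+O(\log n/n).\tag{A.7}$$

*Proof of (3.4).* By (A.6),
$$\operatorname{div}(r_\lambda w')=n\,v_\lambda'w-w'C_\lambda r_\lambda+\tfrac2n w'C_\lambda W_\lambda r_\lambda-\operatorname{tr}(QP_\mu)r_\lambda'r_\mu-v_\mu'QC_\mu r_\lambda .$$
The three terms containing $C$ are $O(1)$. Therefore
$$\delta(r_\lambda w')=r_\lambda'Zw-n\,v_\lambda'w+\operatorname{tr}(QP_\mu)r_\lambda'r_\mu+O(1).\tag{A.8}$$
Take $w=v_\mu$, and use $Zv_\mu=x_\mu r_\mu$ and (A.7). This gives
$$\delta(r_\lambda v_\mu')=\Gamma(\lambda,\mu)+O(\log n).\tag{A.9}$$
By (A.6), $\|\nabla v\|_F\lesssim1$ and $\|\nabla r\|_F\lesssim\sqrt n$. So $T\lesssim n$ for every field $r_\lambda w'$. Lemma 3.2 with $t=\sqrt{\log n/n}$ gives $|\delta(r_\lambda w')|\lesssim\sqrt{n\log n}$, and (3.4) follows.

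*Proof of (3.5).* Let $\Delta$ denote the value at $\lambda$ minus the value at $\mu$, and put $D=\|\Delta r\|^2+n\|\Delta v\|^2$. Subtracting the two formulas for $\dot r$ gives
$$\|\nabla\Delta r\|_F\lesssim\|\Delta W\|_F+\sqrt n\|\Delta v\|+\sqrt n\|\Delta C\|_F+\|\Delta r\|+1 .$$

We bound $\Delta W$ and $\Delta C$ by conditioning on $X$. Let $a$, $N$ and $N_0$ be functions of $X$ with $NN'\succeq N_0N_0'$. Then
$$\Pr\big(\|a+N\varepsilon\|^2<\tfrac12\|N_0\|_F^2-2\xi\|N_0\|^2\mid X\big)\le e^{-\xi}.\tag{A.10}$$
Indeed, for $N_0\ne0$ and $u=1/(2\|N_0\|^2)$,
$$E\big[e^{-u\|a+N\varepsilon\|^2}\mid X\big]\le\det(I+2uN_0N_0')^{-1/2}\le e^{-u\|N_0\|_F^2/2},$$
and Markov's inequality applies.

The matrices $W$ and $C$ depend only on $X$. Also $\Delta r=\Delta W\,y$ and $\Delta v=-\Delta C\,y$, with $y=X\phi_j+\varepsilon$. So (A.10) gives, w.h.p. on $\Omega$,
$$\|\Delta W\|_F^2+n\|\Delta C\|_F^2\le2D+O(\log n).$$
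Consequently $T\lesssim D+\log n$ for the fields $\Delta r\,v_\lambda'$ and $\Delta r\,v_\mu'$. Lemma 3.2 with a small constant $t$, together with (A.9), now gives
$$\max\big\{|\Gamma(\lambda,\lambda)-\Gamma(\lambda,\mu)|,\ |\Gamma(\mu,\mu)-\Gamma(\lambda,\mu)|\big\}\le D/64+O(\log n).$$
The two differences add up to $\|\Delta r\|^2-n\|\Delta v\|^2$. Hence $D\le2\|\Delta r\|^2+D/32+O(\log n)$. It follows that $D\le4\|\Delta r\|^2+O(\log n)$, which proves (3.5). □

### A.4 Proof of Lemma 3.4

Write $\alpha=\alpha_j(\kappa)$, $R=R_j(\kappa)$ and $\eta=\log n/n$, and take $h$ and $\bar b$ as in A.1. By Lemma 3.1(c), w.h.p. $\Theta_\lambda\lesssim1$ and $n\kappa m\asymp1$.

*Traces.* Choose $\kappa_0$ from the nonrandom grid $\{\kappa(1+1/n)^i:|i|\lesssim n\}$ so that $1/(m\kappa_0)=n+O(1)$. Put $g=A(A+\kappa_0I)^{-1}$. By a union bound over the grid, (3.3) holds w.h.p. with $Q=g$ and with $Q=gh$.

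We have $B(I-g)/\kappa_0=(I-CZ)g$. Multiply by $Q\in\{I,h\}$ and take traces. Using (3.3), and $\operatorname{tr}P\lesssim1$ from (A.7), we obtain
$$n\operatorname{tr}(QP)=\operatorname{tr}(Qg)+O(\log n).$$
For $Q=I$, this and (A.7) give $\lambda/\kappa_0+\operatorname{tr}g=n+O(\log n)$. On the other hand, $\lambda/\kappa+\operatorname{tr}h=n$.

Both summands decrease in $\kappa_0$, so each differs by $O(\log n)$ from its value at $\kappa$. Since $\lambda/\kappa\ge n/M$ and $g-h$ is semidefinite, we conclude that
$$n\kappa m=1+O(\eta),\qquad x=\alpha+O(\eta),\qquad \operatorname{tr}(hP)=\beta+O(\eta),$$
where $\beta=\operatorname{tr}h^2/n\le1-1/M$.

*Norms.* Multiplying $v=b-mAZ'r$ by $I-h$ gives
$$(I-h)v+\kappa m\,hZ'r=\bar b .$$
Take the inner product with $v+\bar b$ and use (A.8) with $w=h(v+\bar b)$. Together with (A.9), this yields
$$\|v\|^2-\beta\frac{\|r\|^2}n=\|\bar b\|^2-\frac{\delta(rw')}n+O(\eta),\qquad \frac{\|r\|^2}n-\|v\|^2=\frac{\delta(rv')}n+O(\eta).$$
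Since $R=\|\bar b\|^2/(1-\beta)$, each of $\|v\|^2$ and $\|r\|^2/n$ has the form $R+\zeta+O(\eta)$. Here $\zeta$ is a linear combination of $\delta(rw')/n$ and $\delta(rv')/n$ with bounded nonrandom coefficients, and $\zeta=O(\sqrt\eta)$.

*Expectations.* Let $\mathcal G\subset\Omega$ be the high-probability event on which all of this holds. For either field $U$, apply Lemma 3.2 with $t=\pm1/n$, and use $T\lesssim n$ and $e^u\ge1+u$. This gives
$$|E[\delta(U)1_{\mathcal G}]|\le n\Pr(\mathcal G^c)+O(1)=O(1).$$
The residual vector is $xr$, so $s_j=x^2\|r\|^2/n$. On $\mathcal G$, expand $\log\|v\|^2$ and $\psi(\|v\|^2/s_j)$ to first order. The constant terms are $\log R$ and $\psi(\alpha^{-2})$, the linear terms have mean $O(1/n)$, and the remainders are $O(\eta)$. Both variables are tame by Lemma 3.1(c), so $\mathcal G^c$ is negligible. □

### A.5 Proof of Lemma 3.5

For $\lambda<\mu$, the resolvent identity gives $v_\mu-v_\lambda=(\mu-\lambda)C_\lambda G_\mu y$. Hence
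$$\|v_\lambda-v_\mu\|\le\|C_\lambda\|\,x_\mu\|r_\mu\|.\tag{A.11}$$

*A finite net.* Fix $c_1$. We construct a nonrandom set $\mathcal N\subset(0,\infty)$ of size $n^{O(1)}$ with the following property. W.h.p., every $\lambda\in[0,\infty]$ with $\|v_\lambda\|+\|r_\lambda\|\le n^{c_1}$ has a point $\mu\in\mathcal N$ such that
$$\|W_\lambda-W_\mu\|+\|r_\lambda-r_\mu\|+\|v_\lambda-v_\mu\|\le n^{-2}.\tag{A.12}$$

Work on the event where $\|Z\|$ and $\Lambda_n$ are at most $n^{O(1)}$. By (A.2), $\|C_\lambda\|^2\le2\Lambda_n$ for all $\lambda$. By continuity we may assume $0<\lambda<\infty$.

Suppose that $\lambda<\lambda_1:=n^{-c_2}k_n$. The eigenvalues of $G_\lambda$ and $G_{\lambda_1}$ agree up to factors $1+O(n^{-c_2})$, and $x_{\lambda_1}\le n^{-c_2}$. By this and (A.11), replacing $\lambda$ by $\lambda_1$ changes $W$, $r$ and $v$ by at most $n^{-3}$ if $c_2$ is large. So we may assume $\lambda\ge n^{-c_2}k_n$. Then $x_\lambda\ge n^{-c_2-1}/2$, and $\|B_\lambda\|/\lambda\le n^{O(1)}$ by (A.2).

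Put $F_\lambda=A(A+\lambda I)^{-1}$ and $b_\lambda=(I-F_\lambda)b$, and let
$$J_\lambda=\{I+F_\lambda(Z'Z-I)\}^{-1}=I-C_\lambda Z+B_\lambda/\lambda .$$
Then
$$v=Jb_\lambda,\qquad xW=I-ZJFZ',\qquad x=\operatorname{tr}(I-ZJFZ')/n,\qquad r=Zv/x .$$
The quantities $\|J_\lambda\|$, $1/x_\lambda$ and $\|b_\lambda\|=\|J_\lambda^{-1}v_\lambda\|$ are at most $n^{O(1)}$. By the Neumann series, (A.12) holds as soon as $\|F_\lambda-F_\mu\|$ and $\|b_\lambda-b_\mu\|^2$ are at most $n^{-c_4}$, for large $c_4$.

Choose $c_3$ so that $\|b_\lambda\|^2\le n^{c_3}-1$ for the $\lambda$ under consideration. The function
$$\Phi(\lambda)=\operatorname{tr}(I-F_\lambda)+\min(\|b_\lambda\|^2,n^{c_3})$$
is nonrandom, continuous and at most $n^{O(1)}$, and both of its terms are nondecreasing. Choose $\mathcal N$ so that $\Phi(\mathcal N)$ is $n^{-c_4}$-dense in the range of $\Phi$. Every entry of $I-F_\lambda$ and of $b_\lambda$ has constant sign and nondecreasing modulus. Therefore $|\Phi(\lambda)-\Phi(\mu)|\le n^{-c_4}$ implies both required bounds.

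*Conclusion.* By (A.12) and Lemma 3.1(a), the net points approximating $\tau$-regular penalties have $\Theta\lesssim1$. Apply Lemma 3.3 to all pairs in $\mathcal N$. By (A.12), passing from the net to the original penalties changes each side of (3.4) and (3.5) by $O(1)$. □

We record one extension. For fixed $\tau$ and $c_1$, w.h.p.,
$$\|r_\lambda\|^2=n\|v_\lambda\|^2\{1+o(1)\}\quad\text{whenever }\operatorname{tr}W_\lambda^2\le\tau n\text{ and }\|v_\lambda\|+\|r_\lambda\|\le n^{c_1}.\tag{A.13}$$
To see this, apply (3.4) at each $\mu\in\mathcal N$ with $b$ replaced by $2^{-i}b$, for all integers $0\le i\lesssim\log n$. For the net point approximating $\lambda$, take $i$ with $2^i\le\|v_\mu\|+\|r_\mu\|/\sqrt n<2^{i+1}$. Then $|\Gamma(\mu,\mu)|\lesssim4^i\sqrt{n\log n}$, and (A.13) follows.

### A.6 Proof of Lemma 3.6

*The selected penalties.* For large $n$ we have $\lambda^\circ\in\mathcal L$, so $\|r_{\hat\lambda}\|\le\|r_{\lambda^\circ}\|$. Comparing $\hat\mu$ with $\hat\lambda$ in (3.1) gives $\|r_{\hat\mu}\|\le2\|r_{\hat\lambda}\|$. Both norms are therefore tame, and are $O(\sqrt n)$ w.h.p. By (A.11) and Lemma 3.1, $\|v_{\hat\lambda}\|$ and $\|v_{\hat\mu}\|$ are tame.

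The matrices $W_\lambda$ commute and are positive semidefinite, so $\|r_{\hat\lambda}+r_{\hat\mu}\|\ge\|r_{\hat\lambda}\|$. Hence $1/\tilde s_j$ is tame by Lemma 3.1(b). This proves that the $j$th term of (2.1) is tame.

By (A.10), w.h.p. $S_i\ge i/2-O(\log n)$ for all $i$. Summation by parts gives
$$\|r_\lambda\|^2\ge\tfrac12\operatorname{tr}W_\lambda^2-O(\|W_\lambda\|^2\log n)\quad\text{for all }\lambda .$$
Since $\|W_\lambda\|^2\le\sqrt n$ on $\mathcal L$, we get $\operatorname{tr}W^2\lesssim n$ at $\hat\lambda$ and $\hat\mu$. Then (A.13) gives $\|v\|\lesssim1$ at both.

*The oracle penalty.* W.h.p., $\|v_{\lambda_0}\|^2\le\|v_{\lambda^\circ}\|^2\le c_5$ for a constant $c_5\ge1$. If $\lambda_0\ge\lambda^\circ$, then $\|r_{\lambda_0}\|\le4M\|Z\|\|v_{\lambda_0}\|$. If $\lambda_0<\lambda^\circ$, the ratio $w_i(\lambda_0)/w_i(\lambda^\circ)$ is largest at $i=n$, where it is at most $n$. In that case $\|r_{\lambda_0}\|\le n\|r_{\lambda^\circ}\|$. In both cases (A.12) applies to $\lambda_0$.

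Put $\tau=20(c_5+1)$. We claim that w.h.p. every $\mu\in\mathcal N$ with $\operatorname{tr}W_\mu^2\ge\tau n$ has $\|v_\mu\|^2\ge\tau/17$. Given the claim, (A.12) implies $\operatorname{tr}W_{\lambda_0}^2\le\tau n+1$. Then (A.13) gives $\|r_{\lambda_0}\|^2\lesssim n$, which completes the proof.

To prove the claim, suppose such a $\mu$ exists, and let $\lambda_\tau$ be the largest $\lambda$ with $\operatorname{tr}W_\lambda^2\ge\tau n$. It depends only on $X$. Since $W_\infty=I$, it is finite and satisfies $\operatorname{tr}W^2_{\lambda_\tau}=\tau n$.

At $\lambda_\tau$, Lemma 3.1(a) gives $\|W\|\lesssim1$ and $\|C\|^2\lesssim1/n$. The proof of (A.13) used no condition on $\phi_j$. Applying it with $\phi_j=0$ gives
$$\|W\varepsilon\|^2=n(1+\|C\varepsilon\|^2)\{1+o(1)\}.$$
By (A.10), the left side is at least $\tau n/2-O(\log n)$. The standard upper tail bound for Gaussian quadratic forms gives $\|C\varepsilon\|^2\le2\|C\|_F^2+O(\log n/n)$. Hence w.h.p. $\|C_{\lambda_\tau}\|_F^2\ge\tau/8$.

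For $\mu\le\lambda_\tau$ we have $C_\mu C_\mu'=AZ'G_\mu^2ZA\succeq C_{\lambda_\tau}C_{\lambda_\tau}'$. Apply (A.10) to $v_\mu=(b-C_\mu X\phi_j)-C_\mu\varepsilon$ with $N_0=C_{\lambda_\tau}$, and take a union bound over $\mathcal N$. This gives $\|v_\mu\|^2\ge\tau/16-O(\log n/n)$, as claimed. □

### A.7 Proof of Theorem 3.3

*Part (a).* Diagonal matrices belong to $\mathcal C(M)$ and have $KL_*=0$. Let the $\sigma_j^2$ be independent and uniform on $\{1,1+n^{-1/2}\}$. By Pinsker's inequality, the two possible laws of $y_{(j)}$ are at total variation distance at most $1/2$. The other columns carry no information on $\sigma_j^2$. For all $s>0$,
$$\psi(1/s)+\psi\big((1+n^{-1/2})/s\big)\gtrsim1/n .$$
So each term of (2.1) has Bayes risk at least a constant multiple of $1/n$.

*Part (b).* Let $\gamma\le1/6$ be a small constant and $k=\lfloor\gamma n\rfloor$. Then $p=3k\le n/2$, so every $\Sigma$ lies in $\mathcal C(M)$.

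Let an observation be $(\gamma^{-1/2}u_1',u_2',\gamma^{1/2}\zeta')'$, where $u_1,u_2$ are independent $N_k(0,I)$ and $\zeta_i=\beta_i'u_2+\varepsilon_i$ with independent standard normal errors. Give the $\beta_i$ independent priors
$$\beta_i=\sqrt{t_i/n}\,\omega_i,\qquad\omega_i\sim N_k(0,I).$$
The constants $t_i\in[1,2]$ will be chosen in turn.

For the estimators in (b), each $j$ contributes a nonnegative amount to $KL-KL_*$. It suffices to show that $j=2k+i$ contributes at least $c/\sqrt n$ in Bayes mean, for every $i\le k$. Fix $i$ and $t_1,\dots,t_{i-1}$, and write $t=t_i$.

*The posterior loss.* Remove the scale factors from the three blocks of covariates. The design becomes $\tilde X=Z_0(I+N)$, where $Z_0$ is standard normal and the only nonzero block of $N$ is $(\beta_1,\dots,\beta_{i-1})$. Put $\Xi=(I+N)'(I+N)$ and $\hat\Xi=\tilde X'\tilde X/n$.

The true coefficient is $\beta^*=(0,\beta_i',0)'$, and the rescaled response is $\tilde X\beta^*+\varepsilon$. With $g=\tilde X'(\tilde X\beta^*+\varepsilon)/n$, the ridge estimate in these coordinates is
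$$\hat\beta_\lambda=\{I+h(\hat\Xi-I)\}^{-1}hg .$$
Here $h$ is diagonal, with block values $h_1,h_2,h_3$ equal to $a/(a+\lambda/n)$ for $a=\gamma^{-1},1,\gamma$ respectively.

Let $\mathcal F$ be generated by $Y$ and all $\beta_{i'}$ with $i'\ne i$. Given $\mathcal F$, the vector $\beta_i$ is normal with covariance $\Psi=(n\hat\Xi_{22}+nI/t)^{-1}$ and mean $n\Psi g_2$. Let $\bar\beta=E[\beta^*\mid\mathcal F]$ and $F(\lambda)=(\hat\beta_\lambda-\bar\beta)'\Xi(\hat\beta_\lambda-\bar\beta)$. Then
$$V_j(\lambda)-V_j(\mu)=F(\lambda)-F(\mu)-2(\hat\beta_\lambda-\hat\beta_\mu)'\Xi(\beta^*-\bar\beta).\tag{A.14}$$

Apply the singular value bounds of A.1 and the law of large numbers to $Z_0$, $\varepsilon$ and $\omega_1,\dots,\omega_i$. They give an event $\mathcal G$, not depending on $t$, whose probability tends to one uniformly in $i$. On it, with absolute constants,
$$\|\varepsilon\|=O(\sqrt n),\qquad\|N\|+\|\hat\Xi-I\|+\|\beta^*\|+\|g\|=O(\sqrt\gamma),$$
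$$\|g_1\|^2=\gamma+O(\gamma^{3/2}),\qquad\|g_2\|^2=(1+t)\gamma+O(\gamma^{3/2}).$$
Consequently, on $\mathcal G$ and for all $\lambda$, we have $\hat\beta_\lambda=hg+O(\gamma)$, $V_j(\lambda)\le2$, $\Psi\succeq I/(3n)$, and
$$F(\lambda)=\gamma h_1^2+\gamma(1+t)\Big(h_2-\frac t{1+t}\Big)^2+h_3^2\|g_3\|^2+O(\gamma^{3/2}).$$

*Two separated minima.* Let $\mu_1$ minimize $F$ over $\lambda\ge n\gamma^{-1/2}$, where $h_2\le\sqrt\gamma$. Let $\mu_2$ minimize $F$ over $\lambda\le n\gamma^{-1/2}$, where $h_1\ge1-\sqrt\gamma$. Comparison with $\lambda=\infty$ and $\lambda=n/t$ shows that
$$F(\mu_1)=\frac{\gamma t^2}{1+t}+O(\gamma^{3/2}),\qquad F(\mu_2)=\gamma+O(\gamma^{3/2}),$$
and that $h_2=t/(1+t)+O(\gamma^{1/4})$ at $\mu_2$.

Put $\Delta_t=F(\mu_1)-F(\mu_2)$. Fix $\gamma$ so small that, on $\mathcal G$, the second block of $\Xi(\hat\beta_{\mu_1}-\hat\beta_{\mu_2})$ has norm at least $\sqrt\gamma/3$, and $\Delta_1\le-\gamma/4$ and $\Delta_2\ge\gamma/4$.

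*Choice of $t$.* On $\mathcal G$, $F(\lambda)$ is built from $Z_0/\sqrt n$, $\varepsilon/\sqrt n$ and $(\omega_1,\dots,\omega_i)/\sqrt n$ by products and inverses of bounded operator norm, uniformly in $\lambda$. Hence, on $\mathcal G$, $\Delta_t$ is $Ln^{-1/2}$-Lipschitz in the underlying standard normal vector $z$, and $L$-Lipschitz in $t$, for a constant $L$.

The extension
$$\tilde\Delta_t(z)=\inf_{\tilde z\in\mathcal G}\big\{\Delta_t(\tilde z)+Ln^{-1/2}\|z-\tilde z\|\big\}$$
has the same two properties everywhere. By the Gaussian Poincaré inequality, its variance is at most $L^2/n$. Its mean is continuous in $t$, and for large $n$ it is negative at $t=1$ and positive at $t=2$. Choose $t_i$ so that the mean is zero.

By Chebyshev's inequality, there is an $\mathcal F$-measurable event of probability at least $1/2$ on which $|\Delta_t|\le2L/\sqrt n$, $\Psi\succeq I/(3n)$, and the separation above holds.

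*Conclusion.* The selected penalty $\hat\lambda_j$ is $\mathcal F$-measurable. On the last event, choose $\mu\in\{\mu_1,\mu_2\}$ so that the second block of $\Xi(\hat\beta_{\hat\lambda_j}-\hat\beta_\mu)$ has norm at least $\sqrt\gamma/6$.

By (A.14), $V_j(\hat\lambda_j)-V_j(\mu)$ is conditionally normal. Its mean is at least $-2L/\sqrt n$, and its standard deviation is at least $\sqrt{\gamma/(27n)}$. It therefore exceeds $n^{-1/2}$ with probability bounded away from zero. Since $V_j\le2$ on $\mathcal G$ and $\Pr(\mathcal G)\to1$,
$$E\Big[\log V_j(\hat\lambda_j)-\min_\lambda\log V_j(\lambda)\Big]\gtrsim n^{-1/2}.$$
Summing over $i$ completes the proof. □
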